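# The minimal width of a shared representation for treatment effect trajectories with survival outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

The deep survival learner of Sun, Kang and Li estimates a conditional average treatment effect (CATE) at $J$ time points by applying a linear output layer to $r$ shared features of the covariates. We ask how large $r$ must be. On their Hölder class, the best worst-case approximation error is of exact order $r^{-\max\{\gamma,(1+\gamma)/2\}}$, where $\gamma>0$ is an explicit smoothness index. The second branch comes from the monotonicity of survival curves and requires no smoothness in time. With no smoothness in either variable, the uniform error is of exact order $r^{-1/2}\log(J/r)$ whenever $J$ is polynomial in $r$, and an explicit output layer attains it. In particular, the $\varepsilon$-approximate rank of the $J\times J$ triangular matrix of ones is of order $\varepsilon^{-2}\log^2(2\varepsilon^2J)$ for $\varepsilon^{-2}\le J\le\varepsilon^{-A}$, with $A$ fixed. In this range, the result closes the gap between the known $\log^2J$ and $\log^3J$ bounds. We also obtain the sharp order for several event times.

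## 1 Introduction

The benefit of a treatment may depend both on the patient and on the length of follow-up. Methods for estimating such heterogeneity from censored data include causal survival forests (Cui et al., 2023), neural hazard models (Curth et al., 2021) and targeted learning of effect curves (Pryce et al., 2026). Sun, Kang and Li (2026) introduced the deep survival learner (DSL), which regresses a vector of pseudo-outcomes on covariates with one network output per time point. Ghosal et al. (2026) developed inference for a version with a fixed spline basis in time.

In DSL, all fitted trajectories lie in one affine subspace, whose dimension is at most the width $r$ of the last hidden layer. The simulations of Sun et al. use $r=32$ for as many as $J=100$ time points. Their Lemma 1 shows that $r$ piecewise polynomials give error $O(r^{-\beta_t})$ under temporal smoothness $\beta_t$. This leaves open whether a narrower layer suffices. It also gives no guarantee when effects can change abruptly at patient-specific times.

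Related questions have been studied in approximation theory. For smooth surfaces, low-rank approximation is classical (Gordon, 1971; Temlyakov, 1989), and Vasil'eva (2024) treats univariate classes constrained in several norms. Without smoothness, the relevant object is the triangular matrix of ones. At fixed accuracy, its approximate rank lies between the orders $\log^2J$ and $\log^3J$ (Alon et al., 2013; see also Kashin et al., 2018). The upper bound, $O(\varepsilon^{-2}\log^3J)$ at accuracy $\varepsilon$, comes from randomly projecting a Hilbert space factorization (Lee and Shraibman, 2009). Malykhin (2025) determined the order $r^{-1/2}\log r$ for the corresponding problem in $L_q$ with $2<q<\infty$. The uniform norm is not covered by that result.

We make three contributions. First, we determine the optimal error on the Hölder class of Sun et al., with no logarithmic gap, in both the uniform and the mean squared norm. Second, we remove the extra logarithm in the uniform approximation of the triangular matrix for all grids of polynomial size. Third, we extend this result to joint survival probabilities of several events.

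The second result uses Reed–Solomon codes, a standard way to approximate the identity matrix (Kautz and Singleton, 1964; Höllig, 1979; Nelson et al., 2014). Malykhin and Ryutin (2025) use related designs for mixed-norm balls. The new step is to let different positions of a codeword carry different terms of a Fourier expansion. The code then separates blocks of time points and resolves time within a block, using the same features for both tasks.

Section 2 gives the setting and the construction. Section 3 states the results, Section 4 illustrates them, and Section 5 discusses their limits. Proofs are in the Supplementary Materials.

## 2 Methods

### 2.1 Data Structure and Estimand

Let $X\in\mathcal X=[0,1]^d$ have a density bounded away from zero and infinity, and let $T^0,T^1$ be the potential event times. The estimand is
$$
\tau(x;t)=P(T^1>t\mid X=x)-P(T^0>t\mid X=x),\qquad t\in[0,1].
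$$
Let $\mathcal S$ be the set of all such surfaces that are continuous in $x$ for each $t$. Write $V(F)$ for the supremum over $x$ of the total variation of $F(x;\cdot)$. Every $\tau\in\mathcal S$ satisfies
$$
|\tau|\le1,\qquad V(\tau)\le2. \tag{1}
$$

We use the grid $t_j=j/J$, $j=1,\dots,J$, although the upper bounds hold for any grid. The results concern the estimand and the architecture, so they do not depend on the censoring or treatment mechanism.

### 2.2 Deep Neural Network: Architecture and Shared Width

Let $\mathcal N_r$ be the class of feedforward ReLU networks
$$
f(x)=Wh(x)+b\in\mathbb R^J,\qquad W\in\mathbb R^{J\times r},
$$
where $h(x)\in\mathbb R^r$ is the last hidden layer. The depth, the earlier widths and the weights are unrestricted. A lower bound for $\mathcal N_r$ therefore applies to every DSL class with last width $r$. Define
$$
\mathcal E_r(\tau)=\inf_{f\in\mathcal N_r}\sup_{x}\max_j|f_j(x)-\tau(x;t_j)|.
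$$
Let $\mathcal E_{r,2}(\tau)$ be the same infimum in the norm
$$
\|F\|_2^2=\frac1J\sum_{j=1}^J\mathbb E\,F(X;t_j)^2,
$$
which corresponds to the DSL training loss.

### 2.3 Construction of the Output Layer

Algorithm 1 builds an output layer that does not depend on $\tau$. Write $\iota=\sqrt{-1}$. For an integer $B\ge2$, put
$$
c_\nu=\frac1{2B}\sum_{z=1}^Be^{-\iota\pi\nu z/B}\quad(-B<\nu\le B),\qquad \Lambda_B=\frac32+\log B. \tag{2}
$$

> **Algorithm 1: Coded output layer**
>
> **Input:** Positive integers $m_0,B,L,D$ and a prime $q\ge4B$, with $m_0B^L\ge J+1$ and $q^{D+1}\ge J+1$.
>
> 1. Write each $j\in\{0,\dots,J\}$ as $j=\sum_{\ell=0}^Lj_\ell B^{L-\ell}$, where $0\le j_0<m_0$ and $0\le j_\ell<B$ for $\ell\ge1$. Put $j_{<\ell}=(j_0,\dots,j_{\ell-1})$.
> 2. For each $\ell=1,\dots,L$, assign distinct polynomials $p_{j_{<\ell}}$ over $\mathbb F_q$, of degree at most $D$, to the distinct prefixes $j_{<\ell}$.
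> 3. Form a list $(\theta_s)_{s\in\mathbb F_q}$ by repeating each frequency $\pi\nu/B$ exactly $\lceil q|c_\nu|/(2\Lambda_B)\rceil$ times, and padding with zeros.
> 4. Index the rows of $W$ by $j=0,\dots,J-1$. Take as columns the $m_0$ indicators of the values of $j_0$, together with the real and imaginary parts of
> $$
> j\mapsto\mathbb I\{p_{j_{<\ell}}(s)=u\}\,e^{-\iota\theta_sj_\ell},\qquad 1\le\ell\le L,\quad s,u\in\mathbb F_q.
> $$
>
> **Output:** A matrix $W$ with $m_0+2Lq^2$ columns and entries in $[-1,1]$.

The parameters are specified in the proof of Theorem 2.

## 3 Theoretical Properties

*Notation.* We view a real function $F$ on a product of two sets as a matrix. Its rank is the dimension of the span of its rows, and $\|F\|_\infty$ is the supremum of its absolute entries. Put
$$
e_r(F)=\inf\{\|F-G\|_\infty:\operatorname{rank}G\le r\}.
$$
The $\varepsilon$-approximate rank of $F$ is the least $r$ with $e_r(F)\le\varepsilon$. Let $\Gamma_J(i,j)=\mathbb I(j\le i)$ for $1\le i,j\le J$. The letters $c,C$ denote positive constants that may change between occurrences.

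**Lemma 1 (Width and rank).** *For $\tau\in\mathcal S$ restricted to the grid,*
$$
e_{r+1}(\tau)\le\mathcal E_r(\tau)\le e_r(\tau).
$$
*Moreover,*
$$
e_{r+1}(\Gamma_J)\le\sup_{\tau\in\mathcal S}\mathcal E_r(\tau)\le2e_r(\Gamma_J). \tag{3}
$$

We use the smoothness class in Definition 2 of Sun et al. (2026), extended to allow zero smoothness.

**Definition 1 (Hölder CATE surfaces).** Write $\beta_x=q_x+\alpha_x$, with $q_x$ a nonnegative integer and $\alpha_x\in(0,1]$. If $\beta_x=0$, put $q_x=\alpha_x=0$. Decompose $\beta_t=q_t+\alpha_t$ likewise. The class $\mathcal S^{\beta_x,\beta_t}(M)$ consists of the $\tau\in\mathcal S$ such that:

- the derivatives $D_x^\nu\partial_t^m\tau$, for $|\nu|\le q_x$ and $m\le q_t$, exist, do not depend on the order of differentiation, and are bounded by $M$;
- those with $|\nu|=q_x$ are $\alpha_x$-Hölder in $x$ with constant $M$;
- those with $m=q_t$ are $\alpha_t$-Hölder in $t$ with constant $M$.

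A Hölder condition with exponent zero is omitted.

The rate is governed by
$$
\gamma=\frac{q_x}{d}+q_t+\max\Big\{\frac{\alpha_x}{d},\alpha_t\Big\},\qquad
\kappa=\max\Big\{\gamma,\frac{1+\gamma}{2}\Big\}.
$$
The fractional parts enter through a maximum because the class imposes its two Hölder conditions separately.

**Theorem 1 (Sharp rate under smoothness).** *Suppose $\gamma>0$. There are constants $c,C$, independent of $r$ and $J$, such that for $r\ge1$ and $J\ge16r$,*
$$
c\,r^{-\kappa}\le\sup_{\tau\in\mathcal S^{\beta_x,\beta_t}(M)}\mathcal E_{r,2}(\tau)\le\sup_{\tau\in\mathcal S^{\beta_x,\beta_t}(M)}\mathcal E_r(\tau)\le C\,r^{-\kappa}.
$$
*The upper bound holds for every $J$.*

The width needed for accuracy $\varepsilon$ on all grids is thus of exact order $\varepsilon^{-1/\kappa}$. This is $o(\varepsilon^{-2})$ in every dimension, even if $\beta_t=0$. The upper bound $r^{-\gamma}$ comes from the classical blending construction of Gordon (1971). The improvement for $\gamma<1$ uses the variation bound (1).

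**Remark 1 (Estimation).** The lower bound applies to every estimator with values in $\mathcal N_r$, at every sample size. Conversely, let $\tilde\tau$ be any square integrable estimator. Let $\tilde\tau_r$ be its rank $r$ singular value truncation, computed with Lebesgue measure on $\mathcal X$. Optimality of the truncation and equivalence of the two measures give
$$
\|\tilde\tau_r-\tau\|_2\le C\big(\|\tilde\tau-\tau\|_2+r^{-\kappa}\big).
$$
Hence $O(\varepsilon^{-1/\kappa})$ shared features preserve any attainable estimation rate $\varepsilon$.

We next remove all smoothness conditions. The main tool is the following lemma.

**Lemma 2 (Packing diagonal blocks).** *Let $G$ be a real matrix with a complex expansion*
$$
G(i,j)=\sum_{\nu=1}^Na_\nu f_\nu(i)g_\nu(j),\qquad |f_\nu|,|g_\nu|\le1,\qquad\sum_\nu|a_\nu|\le\Lambda.
$$
*If $q\ge2N$ is prime and $m\le q^{D+1}$, then*
$$
e_{2q^2}(I_m\otimes G)\le\frac{2D\Lambda}{q}.
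$$

**Theorem 2 (Sharp rate without smoothness).** *Let $r\ge2$, $J\ge2r$ and $\lambda=\log J/\log r$. With absolute constants,*
$$
c\min\Big\{1,\frac{\log(J/r)}{\sqrt r}\Big\}\le e_r(\Gamma_J)\le C\lambda^{3/2}\,\frac{\log(J/r)}{\sqrt r}. \tag{4}
$$
*Consequently, for fixed $A>1$ and $4r\le J\le r^A$,*
$$
\sup_{\tau\in\mathcal S}\mathcal E_r(\tau)\asymp_A\frac{\log(J/r)}{\sqrt r}.
$$
*The output layer of Algorithm 1 attains this order for all $\tau\in\mathcal S$ simultaneously.*

The upper bound is the new part of (4). The lower bound follows from a standard trace norm argument, and its logarithmic order is that of Alon et al. (2013) and Malykhin (2025). The refined dimension reduction of Carl and Pajor (1988), or of Alon and Klartag (2017), gives the upper bound $r^{-1/2}\log^{3/2}(J/r)$. Theorem 2 improves on it whenever $\lambda^3=o\{\log(J/r)\}$.

**Corollary 1 (Approximate rank).** *There is an absolute $\varepsilon_0>0$ such that, for $A\ge2$, $0<\varepsilon\le\varepsilon_0$ and $\varepsilon^{-2}\le J\le\varepsilon^{-A}$,*
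$$
\min\{r:e_r(\Gamma_J)\le\varepsilon\}\asymp_A\varepsilon^{-2}\log^2(2\varepsilon^2J).
$$

**Remark 2 (Linear summaries).** The same quantity is the least number of fixed linear measurements of $z\in\mathbb R^J$ from which all its cumulative sums can be recovered within $\varepsilon\|z\|_1$. A factorization of the approximating matrix supplies such measurements. Conversely, any decoder forces $\|\Gamma_Jz\|_\infty\le\varepsilon\|z\|_1$ on the kernel of the measurements, so $e_r(\Gamma_J)\le\varepsilon$ by the Hahn–Banach theorem. Corollary 1 therefore gives the optimal dimension of deterministic linear sketches for distribution functions in its range.

Finally, suppose that each subject has $K$ event times. Let $\mathcal S_K$ consist of the differences between two conditional joint survival functions, continuous in $x$. The network now has one output for each of the $J^K$ grid points.

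**Theorem 3 (Several event times).** *Fix $K\ge2$, $\delta>0$ and $A>\delta+1/K$. For all sufficiently large $r$ and $r^{\delta+1/K}\le J\le r^A$,*
$$
\sup_{\tau\in\mathcal S_K}\mathcal E_r(\tau)\asymp e_r(\Gamma_J^{\otimes K})\asymp\frac{(\log J)^K}{\sqrt r},
$$
*with constants depending only on $K,\delta,A$.*

This is the problem of approximating indicators of boxes considered by Kashin et al. (2018). Random projection gives the larger logarithmic exponent $K+1/2$.

## 4 Illustration

Table 1 compares the optimal width with the widths of two piecewise polynomial bases. It uses $\beta_x=2$ and the dimension $d=30$ from the simulations of Sun et al. The entries are theoretical orders.

**Table 1. Width needed for accuracy $\varepsilon$ on all grids.**

| $\beta_t$ | Basis in $x$ | Basis in $t$ | Optimal width |
|---|---|---|---|
| $0$ | $\varepsilon^{-15}$ | no guarantee | $\varepsilon^{-15/8}$ |
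| $1/2$ | $\varepsilon^{-15}$ | $\varepsilon^{-2}$ | $\varepsilon^{-30/23}$ |
| $1$ | $\varepsilon^{-15}$ | $\varepsilon^{-1}$ | $\varepsilon^{-30/31}$ |

Assumption 8 of Sun et al. asks for uniform approximation error of order $n^{-\beta_x/(2\beta_x+d)}$ at a fixed time. Suppose that $\beta_t=0$ and $0<\beta_x\le d$. To meet this requirement at every point of an arbitrarily fine grid, the necessary and sufficient width is of order
$$
n^{2\beta_xd/\{(2\beta_x+d)(\beta_x+d)\}}.
$$
In the first row of the table, this is about $n^{0.11}$, compared with $n^{0.88}$ for a basis in $x$.

## 5 Discussion

A shared layer can be narrow even when treatment effects are not smooth in time. Monotonicity of the two survival curves keeps the required width within logarithmic factors of $\varepsilon^{-2}$. Any positive smoothness, in either variable, removes the dependence on the grid and lowers the exponent.

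There are three limitations. The results control the last hidden layer of a network with a linear output, and the earlier layers may still be large. The constants have not been optimized, so the rates do not prescribe a numerical width for a particular study. Finally, the two bounds in (4) separate when $\lambda\to\infty$. In particular, we do not determine the approximate rank of $\Gamma_J$ when $\varepsilon$ is fixed and $J\to\infty$.

## Supplementary Materials

### Auxiliary Results

We use three immediate properties of $e_r$.

- **(P1)** $e_{r+s}(F+G)\le e_r(F)+e_s(G)$.
- **(P2)** Selecting or repeating rows or columns does not increase $e_r$.
- **(P3)** If each row of $G$ is a linear combination of rows of $F$, with absolute coefficients summing to at most $a$, then $e_r(G)\le a\,e_r(F)$.

We also use the following theorem of Carl and Pajor (1988). If $w_1,\dots,w_m$ lie in the unit ball of a Hilbert space and $1\le s\le m$, there is a subspace $E\subset\mathbb R^m$ of codimension less than $s$ such that
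$$
\Big\|\sum_jz_jw_j\Big\|\le C\sqrt{\frac{\log(1+m/s)}s}\,\|z\|_1\qquad(z\in E).
$$
By the Hahn–Banach theorem, every vector $(\langle u,w_j\rangle)_j$ with $\|u\|\le1$ is then within $C\sqrt{\log(1+m/s)/s}$ of $E^\perp$ in the uniform norm. Hence, if $F(x,t)=\langle u_x,w_t\rangle$ has at most $m$ rows or at most $m$ columns,
$$
e_s(F)\le C\sup_x\|u_x\|\,\sup_t\|w_t\|\,\sqrt{\frac{\log(2+m/s)}s}. \tag{5}
$$
For $s>m$ this holds trivially.

**Lemma 3 (Small amplitude and bounded variation).** *Let $F$ have columns indexed by a subset of $[0,1]$, with $\|F\|_\infty\le a$ and $V(F)\le v$, where $v>0$. If $F$ has at most $m$ rows or at most $m$ columns, then for every integer $s\ge1$,*
$$
e_{3s}(F)\le C\sqrt{av/s}\,\log^{3/2}(2+m/s).
$$

**Proof.** First suppose that there are at most $m$ columns. We may assume $m>s$. Repeat the last column until there are $s2^L$ columns, where $L=\lceil\log_2(m/s)\rceil$.

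For $\ell=0,\dots,L$, divide the columns into $s2^\ell$ equal consecutive blocks. Let $t^{(\ell)}$ be the first column of the block containing $t$. Then
$$
F(x,t)=F(x,t^{(0)})+\sum_{\ell=1}^L\{F(x,t^{(\ell)})-F(x,t^{(\ell-1)})\}.
$$
The first term has rank at most $s$.

Let $u_{x,\ell}$ list the values of the $\ell$th difference, one for each block at level $\ell$. These are increments over intervals with disjoint interiors. Therefore $\|u_{x,\ell}\|_1\le v$ and $\|u_{x,\ell}\|_\infty\le2a$, so its Euclidean norm is at most $\sqrt{2av}$.

The sum over $\ell$ is the inner product of $(u_{x,\ell})_{\ell\le L}$ with a vector, depending only on $t$, that consists of $L$ ones and otherwise zeros. The product of their norms is at most $L\sqrt{2av}$. Thus (5) proves the stated bound, already at rank $2s$.

Now suppose that there are at most $m$ rows. Let $\sigma(t)\in[0,mv]$ be the sum of their total variations up to time $t$. Group the columns by the value of $\lfloor\sigma(t)/v\rfloor$. Choose a representative of each group, and write $\bar t$ for the representative of $t$.

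There are at most $m+1$ representatives, so the first case and (P2) apply to $F(x,\bar t)$. Each column of the remainder $F(x,t)-F(x,\bar t)$ has $\ell_1$ norm at most $|\sigma(t)-\sigma(\bar t)|\le v$, and its entries are bounded by $2a$. Its Euclidean norm is therefore at most $\sqrt{2av}$. Apply (5) to the remainder, taking the $u_x$ to be coordinate vectors, and use (P1). ∎

**Lemma 4 (Trace norm bound).** *Let $K\ge1$, $m^K\ge r$, $B\ge3$ and $mB\le J$. If $\varepsilon=e_r(\Gamma_J^{\otimes K})\le4^{-K}/2$, then*
$$
\frac12\Big(\frac{\log B-1}{\pi}\Big)^K\le1+2^K\varepsilon\sqrt r.
$$

**Proof.** Put $F=(I_m\otimes\Gamma_B)^{\otimes K}$. Each row of $I_m\otimes\Gamma_B$ is a row of $\Gamma_{mB}$ or a difference of two such rows. By (P2) and (P3), there is a matrix $G$ of rank at most $r$ with $\|F-G\|_\infty\le\eta:=2^K\varepsilon$.

Let $Z_B$ be the $B\times B$ matrix with entries $1/(i-j)$ off the diagonal and zero on it. Hilbert's inequality bounds its operator norm by $\pi$. Put $Z=(I_m\otimes Z_B)^{\otimes K}$ and
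$$
\zeta=\sum_{1\le j<i\le B}\frac1{i-j}=\sum_{l=1}^B\frac{B-l}{l}\ge B(\log B-1).
$$
The entrywise inner product $\langle F,Z\rangle$ equals $(m\zeta)^K$, and the absolute entries of $Z$ sum to $(2m\zeta)^K$. Hence
$$
\langle G,Z\rangle\ge(1-2^K\eta)(m\zeta)^K\ge\tfrac12(m\zeta)^K.
$$
The trace norm of $G$ is at most $\sqrt r$ times its Frobenius norm, so
$$
\langle G,Z\rangle\le\pi^K\sqrt r\,\|G\|_{\mathrm F}\le\pi^K\sqrt r\,(mB)^K(m^{-K/2}+\eta).
$$
Divide by $(\pi mB)^K$ and use $m^K\ge r$. ∎

### Proofs of Theorems

**Proof of Lemma 1.** Every $f\in\mathcal N_r$ has rank at most $r+1$, so $e_{r+1}(\tau)\le\mathcal E_r(\tau)$.

Conversely, fix $\eta>0$. Choose $W\in\mathbb R^{J\times r}$ whose column space is within $e_r(\tau)+\eta$ of every trajectory of $\tau$. By uniform continuity and a partition of unity, there is a continuous $g:\mathcal X\to\mathbb R^r$ with $\|Wg-\tau\|_\infty\le e_r(\tau)+2\eta$.

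Approximate $g$ uniformly by a ReLU network $\tilde g$. Choose a constant vector $b_0$ with $\tilde g+b_0\ge0$. Then $h=\operatorname{ReLU}(\tilde g+b_0)$ is a hidden layer of width $r$, and $Wh-Wb_0=W\tilde g$. This proves $\mathcal E_r(\tau)\le e_r(\tau)$.

On the grid, every survival curve is a convex combination of zero and the rows of $\Gamma_J$. Thus (P3) gives the upper bound in (3), with one matrix $W$ serving all $\tau$.

For the lower bound, let $\xi$ be uniform on $(0,1)$ and independent of $X$. Take $T^0=\xi/J$ and $T^1=X_1+\xi/J$. The resulting surface belongs to $\mathcal S$, and at $x_1=i/J$ its trajectory is row $i$ of $\Gamma_J$. Apply (P2). ∎

**Proof of Theorem 1.**

*Step 1: interpolation.* Divide $\mathcal X$ into $k^d$ congruent cubes. Let $P_k$ be piecewise tensor Lagrange interpolation in $x$, of degree $q_x$ in each coordinate, with interior nodes in fixed relative positions. Let $Q_l$ be the analogous operator in $t$, of degree $q_t$ on $l$ equal intervals. At each point, these operators take a linear combination of nodal values whose absolute coefficients have a bounded sum. In particular, $V(P_kF)\le CV(F)$.

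Polynomial reproduction and Taylor's theorem give
$$
\|f-P_kf\|_\infty\le Ck^{-q_x}\max_{|\nu|=q_x}\ \sup_{\|x-y\|\le\sqrt d/k}|D^\nu f(x)-D^\nu f(y)|,
$$
and similarly for $Q_l$. Apply these bounds first in $x$ and then in $t$. The resulting mixed difference of $g=D_x^\nu\partial_t^{q_t}\tau$ is
$$
g(x,t)-g(y,t)-g(x,t')+g(y,t').
$$
It is bounded by both $Ck^{-\alpha_x}$ and $Cl^{-\alpha_t}$. Therefore
$$
\|(I-P_k)(I-Q_l)\tau\|_\infty\le Ck^{-q_x}l^{-q_t}\min\{k^{-\alpha_x},l^{-\alpha_t}\}. \tag{6}
$$

Take $k=\lceil r^{1/d}\rceil$ and $R_0=(I-P_k)(I-Q_r)\tau$. Then $\|R_0\|_\infty\le Cr^{-\gamma}$, while
$$
\tau-R_0=P_k\tau+Q_r(I-P_k)\tau
$$
has rank at most $Cr$. This proves $e_{Cr}(\tau)\le Cr^{-\kappa}$ when $\gamma\ge1$.

*Step 2: the range $0<\gamma<1$.* Here $q_t=0$, so $Q_l$ samples one value in each interval and does not increase variation. Define
$$
(R_i,\theta)=
\begin{cases}
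\big((I-P_{k2^i})(I-Q_r)\tau,\ \beta_x\big),&\alpha_x/d\ge\alpha_t,\\[2pt]
\big((I-P_k)(I-Q_{r2^i})\tau,\ \beta_t\big),&\alpha_x/d<\alpha_t.
\end{cases}
$$
In both cases $\theta>0$. Put $F_i=R_i-R_{i+1}$. By (1) and (6),
$$
\|R_i\|_\infty+\|F_i\|_\infty\le Cr^{-\gamma}2^{-i\theta},\qquad V(F_i)\le C.
$$

In the first case, $F_i=P_{k2^{i+1}}F_i$. By (P3), it suffices to approximate its rows at the interpolation nodes, of which there are at most $Cr2^{id}$. In the second case, $F_i$ is constant in $t$ on each of $r2^{i+1}$ intervals. By (P2), it suffices to keep one column from each interval.

Let $s_i=\lfloor r2^{-i\theta/2}\rfloor$, and let $i_*$ be the first index with $s_i=0$. For $i<i_*$, Lemma 3 gives, in either case,
$$
e_{3s_i}(F_i)\le Cr^{-(1+\gamma)/2}\,2^{-i\theta/4}(1+i)^{3/2}.
$$
Also $\sum_is_i\le Cr$ and $\|R_{i_*}\|_\infty\le Cr^{-\gamma-2}$. Since $R_0=\sum_{i<i_*}F_i+R_{i_*}$, property (P1) yields $e_{Cr}(\tau)\le Cr^{-(1+\gamma)/2}$.

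In both steps, replace $r$ by $\lfloor r/C\rfloor$. Bounded values of $r$ are covered by $|\tau|\le1$. Lemma 1 now gives the upper bound.

*Step 3: the lower bound.* Let $m$ be the smallest power of two with $m\ge2(r+1)$. Then $m\le8r$ and $J\ge2m$. Let $s$ be the largest power of two with $s\le m^{\min(\gamma,1)}$. Put $G=I_{m/s}\otimes H_s$, where $H_s$ is a Hadamard matrix with entries $\pm1$. Each row of $G$ has $s$ nonzero entries, and all its singular values equal $\sqrt s$.

Fix a smooth function $\psi$ with values in $[0,1]$, supported in $(0,1)$, equal to one on $[1/4,3/4]$, and of total variation two. Put $\psi_l(t)=\psi(mt-l+1)$. Divide $\mathcal X$ into $\lceil m^{1/d}\rceil^d$ congruent cubes, and place rescaled copies $\phi_1,\dots,\phi_m$ of $\psi^{\otimes d}$ in $m$ of them. Define
$$
\tau(x;t)=a\sum_{i,l=1}^mG(i,l)\phi_i(x)\psi_l(t),\qquad a=c_0m^{-\gamma}.
$$

The supports of the summands are disjoint. Thus $|D_x^\nu\partial_t^j\tau|\le Cam^{|\nu|/d+j}$ for $|\nu|\le q_x+1$ and $j\le q_t+1$. Interpolating between consecutive derivative bounds, the two Hölder constants in Definition 1 are at most
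$$
Cam^{\beta_x/d+q_t}\qquad\text{and}\qquad Cam^{q_x/d+\beta_t}.
$$
Both are at most $Cc_0$. Furthermore, $V(\tau)\le2as\le2c_0$. For small $c_0$, the functions
$$
S^1(x;t)=1-\int_0^t(\partial_u\tau(x;u))^-\,du,\qquad
S^0(x;t)=1-\int_0^t(\partial_u\tau(x;u))^+\,du
$$
are survival curves on $[0,1]$ with difference $\tau$. Hence $\tau\in\mathcal S^{\beta_x,\beta_t}(M)$.

The $\phi_i$ are orthogonal in $L_2(P_X)$, with squared norms at least $c/m$. The $\psi_l$ are orthogonal under the uniform measure on the grid. Each equals one at no fewer than $\lfloor J/(2m)\rfloor\ge J/(4m)$ grid points. The integral operator with kernel $\tau$ therefore has $m$ singular values of size at least $ca\sqrt s/m$.

Every network in $\mathcal N_r$ has rank at most $r+1\le m/2$. The Schmidt–Eckart–Young theorem gives
$$
\mathcal E_{r,2}(\tau)\ge ca\sqrt{s/m}\ge c\,m^{-\gamma+\{\min(\gamma,1)-1\}/2}\ge c\,r^{-\kappa}.
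$$
The remaining inequality, $\mathcal E_{r,2}\le\mathcal E_r$, is immediate. ∎

**Proof of Lemma 2.** Split each nonzero term of the expansion into $\lceil q|a_\nu|/(2\Lambda)\rceil$ equal terms. This produces at most $q/2+N\le q$ terms. After padding with zeros and relabeling,
$$
G(i,j)=\sum_{s\in\mathbb F_q}w_sf_s(i)g_s(j),\qquad|w_s|\le2\Lambda/q.
$$

Assign distinct polynomials $p_1,\dots,p_m$ over $\mathbb F_q$, of degree at most $D$, to the blocks. Define
$$
\widetilde G\{(a,i),(b,j)\}=\operatorname{Re}\sum_{s\in\mathbb F_q}w_sf_s(i)g_s(j)\,\mathbb I\{p_a(s)=p_b(s)\}.
$$
Since
$$
\mathbb I\{p_a(s)=p_b(s)\}=\sum_{u\in\mathbb F_q}\mathbb I\{p_a(s)=u\}\,\mathbb I\{p_b(s)=u\},
$$
every row of $\widetilde G$ lies in the span of the real and imaginary parts of the $q^2$ functions
$$
(b,j)\mapsto g_s(j)\,\mathbb I\{p_b(s)=u\}.
$$
Its rank is therefore at most $2q^2$.

If $a=b$, all terms are present and the entry equals $G(i,j)$. If $a\ne b$, the nonzero polynomial $p_a-p_b$ has at most $D$ roots, so the entry has absolute value at most $2D\Lambda/q$. ∎

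**Proof of Theorem 2.**

*Step 1: one block.* Write $\Gamma_N^\circ(i,j)=\mathbb I(j<i)$ for $0\le i,j<N$. For $0\le i,j<B$, we have $j<i$ exactly when $i-j$ is congruent modulo $2B$ to an element of $\{1,\dots,B\}$. Fourier inversion gives
$$
\Gamma_B^\circ(i,j)=\sum_{-B<\nu\le B}c_\nu e^{\iota\pi\nu i/B}e^{-\iota\pi\nu j/B}, \tag{7}
$$
with $c_\nu$ as in (2). Here $c_0=1/2$, and for $\nu\ne0$,
$$
|c_\nu|\le\frac1{2B|\sin\{\pi\nu/(2B)\}|}\le\frac1{2|\nu|}.
$$
Thus (7) has $2B$ terms, and $\sum_\nu|c_\nu|\le\Lambda_B$.

*Step 2: digits.* The matrix $\Gamma_J$ is the submatrix of $\Gamma_{J+1}^\circ$ with rows $1,\dots,J$ and columns $0,\dots,J-1$. In the notation of Algorithm 1, comparing the first unequal digits gives
$$
\mathbb I(j<i)=\mathbb I(j_0<i_0)+\sum_{\ell=1}^L\mathbb I(j_{<\ell}=i_{<\ell})\,\mathbb I(j_\ell<i_\ell). \tag{8}
$$
The first term has rank at most $m_0$. At most $J+1$ prefixes occur at any level, so each other term is obtained from $I_{J+1}\otimes\Gamma_B^\circ$ by selecting and repeating rows and columns. For admissible inputs to Algorithm 1, Lemma 2, (P1) and (P2) imply
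$$
e_{m_0+2Lq^2}(\Gamma_J)\le\frac{2DL\Lambda_B}{q}. \tag{9}
$$
The rows of this approximant lie in the column space of the matrix $W$ returned by the algorithm.

*Step 3: parameters.* Since $e_r(\Gamma_J)\le1$ and $J/r\ge2$, we may assume that $r$ exceeds a large absolute constant and that $\lambda\le r^{1/3}$. Put
$$
m_0=\lfloor r/2\rfloor,\quad\rho=\frac{J+1}{m_0},\quad L=\Big\lceil\frac{4\log\rho}{\log r}\Big\rceil,\quad B=\lceil\rho^{1/L}\rceil,\quad D=\lceil4\lambda\rceil.
$$
Then $4\le\rho\le\min\{3J/r,J\}$ and $m_0B^L\ge J+1$. Also,
$$
L,D\le5\lambda,\qquad L\le2\log\rho,\qquad2\le B\le2\rho^{1/L}\le2r^{1/4}.
$$

By Bertrand's postulate, there is a prime $q$ with
$$
\tfrac14\sqrt{r/L}\le q\le\tfrac12\sqrt{r/L}.
$$
For large $r$, we have $q\ge r^{1/3}/9\ge8r^{1/4}\ge4B$, and hence $q^{D+1}\ge qr^\lambda\ge J+1$. The inputs are therefore admissible, and $m_0+2Lq^2\le r$. Finally,
$$
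L\Lambda_B\le L\big(\tfrac32+\log2\big)+\log\rho\le C\log(J/r).
$$
Substitution in (9) proves the upper bound in (4).

*Step 4: the lower bound.* If $J/r$ exceeds a sufficiently large absolute constant, apply Lemma 4 with $K=1$, $m=r$ and $B=\lfloor J/r\rfloor$. Either $e_r(\Gamma_J)>1/8$, or $e_r(\Gamma_J)\ge c\log(J/r)/\sqrt r$.

For bounded $J/r\ge2$, differences of consecutive rows give $e_r(I_{2r})\le2e_r(\Gamma_J)$. Every matrix of rank at most $r$ is at Frobenius distance at least $\sqrt r$ from $I_{2r}$. Hence $e_r(\Gamma_J)\ge1/(4\sqrt r)$, which completes the proof of (4).

The statement about networks follows from (3), since $J\ge4r$ implies $\log\{J/(r+1)\}\ge\frac12\log(J/r)$. ∎

**Proof of Corollary 1.** Put $y=\varepsilon^2J\ge1$ and $r_*=\varepsilon^{-2}\log^2(2y)$.

For the upper bound, take $r=\lceil C_1r_*\rceil$ with $C_1\ge3$, so that $r\ge\varepsilon^{-2}$. If $J<2r$, the exact rank is less than $2r$. Otherwise, $\lambda\le A/2$ and $J/r\le y$. Then (4) bounds the error by $CA^{3/2}\varepsilon/\sqrt{C_1}$, which is at most $\varepsilon$ for large $C_1=C_1(A)$.

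For the lower bound, take $r=\lfloor c_1r_*\rfloor$ with $c_1\le1/8$. This is at least two when $\varepsilon$ is small. Since $\log^2(2y)\le4\sqrt y$, we have $J/r\ge2\sqrt y$. Now (4) gives
$$
e_r(\Gamma_J)\ge c\min\{1,\varepsilon/(2\sqrt{c_1})\}.
$$
This exceeds $\varepsilon$ if $c_1$, and then $\varepsilon_0$, are chosen small enough. ∎

**Proof of Theorem 3.**

*Step 1: reduction.* A joint survival function on the grid is a convex combination of zero and the rows of $\Gamma_J^{\otimes K}$. Conversely, choose a continuous curve $\chi:[0,1]\to[0,1]^K$ through all grid points. In the proof of Lemma 1, take the $a$th event times to be $T^0_a=\xi/J$ and $T^1_a=\chi_a(X_1)+\xi/J$. Every row of $\Gamma_J^{\otimes K}$ then occurs as a trajectory. Thus (3) holds with $\mathcal S_K$ and $\Gamma_J^{\otimes K}$.

*Step 2: the upper bound.* Put $B=\lceil r^{1/(4K)}\rceil$ and $L=\lceil4KA\rceil+1$, so that $B^L\ge J+1$. Use (8) with $m_0=1$, in which case its first term vanishes. Its $K$th tensor power is a sum of $L^K$ matrices. Each is obtained from
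$$
I_{(J+1)^K}\otimes(\Gamma_B^\circ)^{\otimes K}
$$
by selecting and repeating rows and columns.

By (7), $(\Gamma_B^\circ)^{\otimes K}$ has an expansion with $N=(2B)^K\le4^Kr^{1/4}$ terms and absolute coefficient sum at most $\Lambda_B^K$. Choose a prime $q$ between $\frac14\sqrt{r/L^K}$ and $\frac12\sqrt{r/L^K}$. For large $r$, we have $q\ge2N$ and $q^L\ge B^{KL}\ge(J+1)^K$. Lemma 2 with $D=L$, together with (P1) and (P2), gives
$$
e_r(\Gamma_J^{\otimes K})\le\frac{2L^{K+1}\Lambda_B^K}{q}\le C\,\frac{(\log r)^K}{\sqrt r}.
$$

*Step 3: the lower bound.* Apply Lemma 4 at rank $r+1$, with $m=\lceil(r+1)^{1/K}\rceil$ and $B=\lfloor J/m\rfloor$. For large $r$, we have $B\ge r^\delta/4$, and therefore
$$
e_r(\Gamma_J^{\otimes K})\ge e_{r+1}(\Gamma_J^{\otimes K})\ge c\,\frac{(\log r)^K}{\sqrt r}.
$$
Since $\log J\asymp\log r$, the theorem follows. ∎
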